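# Towards risk-aware identification of best crop management when farmers share the same weather

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-year field trials, all the farmers of a season experience similar weather. The regret guarantee of Gautron et al. (2022) for BCB, a batch bandit algorithm for the Conditional Value-at-Risk (CVaR), assumes instead that their results are independent. We remove this assumption and sharpen the bound. BCB can have almost linear regret under shared weather. A variant that re-weights seasons keeps the optimal logarithmic term under arbitrary dependence within a season. With $K$ practices and at most $F$ farmers, the cost of batching falls from $F$ to $F/K+o(F)$ recommendations per practice in the independent case. Dependence adds a term proportional to the covariance between fields, and we give lower bounds for both terms. When the dependence is stationary, we also determine and attain the exact optimal coefficient of $\log T$ over $T$ seasons. It never exceeds the coefficient for independent fields, and it can be smaller by an arbitrarily large factor.

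## 1 Introduction

Farmers who test crop management practices bear the losses caused by the poor ones. Bandit algorithms limit these losses by adapting recommendations to past results. For bounded rewards, Riou and Honda (2020) showed that randomly re-weighting past observations gives asymptotically optimal regret. Baudry et al. (2021) extended this result to the CVaR, which accounts for risk aversion. Chang and Tan (2022) and Chang (2026) considered more general risk measures.

Field trials produce one batch of results per season. Thompson sampling is known to tolerate batched or delayed feedback (Kalkanli and Özgür, 2021; Wu and Wager, 2022). Gautron et al. (2022) introduced BCB and bounded its CVaR regret with batches of bounded size. These analyses assume independent rewards. Yet a drought affects a whole region, and Gautron et al. (2022) list such correlations first among the obstacles to real application.

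Dependence between simultaneous rewards has been studied for the mean criterion. Semi-bandit bounds can adapt to covariances, although not with exact constants (Degenne and Perchet, 2016; Perrault et al., 2020). Correlated observations can serve as control variates (Verma and Hanawal, 2021), and a common batch effect can be fitted in a logistic model (Kim, 2026). To our knowledge, no asymptotically optimal strategy was known for CVaR bandits with dependent batches.

Our objective is to determine how shared weather changes the achievable regret. We first give a finite-time bound that holds for any dependence within a season and improves on the bound for BCB even for independent fields. We then find the smallest leading constant that can be reached by learning the dependence.

## 2 Methods

### 2.1 Identification problem with shared weather

There are $K\ge2$ practices. Practice $k$ has an unknown reward distribution $\nu_k$ on $[0,B_k]$, where $B_k\le1$ is known. Atoms are allowed. In season $t$, a number $n_t\in\{1,\dots,F\}$ of farmers volunteer. The strategy observes $n_t$, chooses recommendations $a_t=(a_{t,f})_{f\le n_t}$, and then observes rewards $(Y_{t,f})_{f\le n_t}$. We write $\mathcal H_t$ for the history at the end of season $t$.

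**Assumption 1 (arbitrary dependence).** The sequence $(n_t)$ is fixed. Given $\mathcal H_{t-1}$ and $a_t$, each $Y_{t,f}$ has distribution $\nu_{a_{t,f}}$.

The joint distribution within a season is unrestricted and may depend on the past. Exogenous random batch sizes are covered by conditioning. We denote by $\rho\ge0$ any constant such that
$$\operatorname{Cov}\big(\mathbb 1\{Y_{t,f}\le x\},\mathbb 1\{Y_{t,g}\le x\}\mid\mathcal H_{t-1},a_t\big)\le\rho$$
for all $t$, all $x$ and all farmers $f\ne g$ given the same practice. One can take $\rho=0$ for independent fields, and $\rho=1/4$ always. The strategy knows neither $\rho$ nor the horizon $T$.

For the results on learning the dependence, let $\mathcal M$ be the set of laws $Q$ of arrays $(X_{f,k})_{f\le F,k\le K}$ such that $X_{f,k}\in[0,B_k]$ has a distribution $Q_k$ that does not depend on $f$.

**Assumption 2 (stationary dependence).** The rewards are $Y_{t,f}=X^t_{f,a_{t,f}}$, where the arrays $X^t$ are i.i.d. with unknown law $P\in\mathcal M$ and $P_k=\nu_k$. The sizes $n_t$ are i.i.d., independent of the arrays, and $\mathbb P(n_t=F)>0$.

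### 2.2 Measure of performance

We write $\mu(\varphi)=\int\varphi\,d\mu$. For $\alpha\in(0,1]$, the CVaR of a distribution $\mu$ on $[0,1]$ is (Rockafellar and Uryasev, 2000)
$$\mathrm{CVaR}_\alpha(\mu)=\max_{v\in[0,1]}\Big\{v-\frac1\alpha\int(v-x)^+\,d\mu(x)\Big\}.\tag{1}$$
If $\mu$ is supported on $[0,B]$, some maximizer lies in $[\mathrm{CVaR}_\alpha(\mu),B]$.

Let $c_k=\mathrm{CVaR}_\alpha(\nu_k)$, label the practices so that $c_1$ is maximal, and put $\Delta_k=c_1-c_k$. If $N_k(T)$ counts the recommendations of $k$ in $T$ seasons, the cumulated regret is $\mathcal R_T=\sum_k\Delta_k\mathbb E[N_k(T)]$. For a sub-optimal practice we define
$$\mathcal K_k=\inf\{\mathrm{KL}(\nu_k,\mu):\ \mu\text{ on }[0,B_k],\ \mathrm{CVaR}_\alpha(\mu)\ge c_1\}\in(0,\infty].$$

### 2.3 Identification strategies

**Field-based strategy.** For each farmer and each practice $k$, BCB places uniform Dirichlet weights on $B_k$ and on all past rewards of $k$. It recommends the practice with the largest re-weighted CVaR. In the first season, it assigns practices uniformly at random.

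**Season-based strategy.** Our variant, Seasonal BCB (SBCB), draws one weight per season. This is the Bayesian bootstrap (Rubin, 1981) applied to clusters. The bootstrap was proposed as a way of making Thompson sampling robust by Eckles and Kaptein (2014).

Let $M_k(t)$ be the number of seasons up to $t$ in which $k$ was used. Let $G_{k,i}$ be the empirical distribution of its rewards in the $i$-th such season. When a batch is large compared with the number of seasons observed, SBCB runs a *survey* instead of sampling.

> **Algorithm 1: SBCB.** Set $s=0$. In each season $t$:
>
> **Survey season, if $n_t>K^2(1+s)^4$.**
> 1. Give each practice to $\lfloor\sqrt{n_t}\rfloor$ farmers, and increase $s$ by one.
> 2. Let $\mathcal J_t$ be the set of earlier survey seasons $u$ with $n_u\ge\sqrt{n_t}$.
> 3. If $\mathcal J_t$ is empty, assign the remaining farmers uniformly at random. Otherwise, average the seasonal empirical distributions of each practice over $\mathcal J_t$, with equal weights. Give all remaining farmers the *leader*, a practice whose average has the largest CVaR.
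>
> **Sampling season, otherwise.**
> 1. Independently for each farmer and each practice $k$, with $m=M_k(t-1)$, draw $(w_0,\dots,w_m)$ uniformly on the simplex and compute the score
> $$\mathrm{CVaR}_\alpha\Big(w_0\delta_{B_k}+\sum_{i=1}^m w_iG_{k,i}\Big).\tag{2}$$
> 2. Give each farmer a practice with the largest score.

**Strategy that learns the dependence.** Under Assumption 2, the results of farmers who use the best practice reveal what kind of season it was. Our second strategy, Repeated Trials (RT), uses this information. It runs trials of increasing size, each designed to confirm a candidate practice at the least cost. It recommends a practice to everyone while the accumulated evidence for it exceeds $\log t$. Supplementary Section A gives the definition.

## 3 Results

### 3.1 Regret under arbitrary dependence

**Theorem 1 (CVaR regret of SBCB).** *Suppose Assumption 1 holds. Let $\Delta_k>0$ and $0<\kappa<\mathcal K_k$. There is a constant $C$, depending only on $\kappa,\alpha,K,\nu_1,\nu_k,B_1,B_k$, such that for all $T$ and $F$, SBCB satisfies*
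$$\mathbb E[N_k(T)]\le\frac{\log T}{\kappa}+\frac FK+D_k\big(\rho F+F^{7/8}\big)+C,\qquad D_k=\frac{8\big(11+\log\frac1{\alpha\Delta_k}\big)}{(\alpha\Delta_k)^2}.$$
*Multiplying by $\Delta_k$ and summing over $k$ bounds $\mathcal R_T$.*

For comparison, the main theorem of Gautron et al. (2022) states that, for independent rewards and small $\epsilon>0$, there are constants $\epsilon_1>0$ and $C$ for which BCB satisfies
$$\mathcal R_T\le\sum_{k\ge2}\Delta_k\Big(m_k+F+\frac{2Fe^{-2m_k\epsilon_1^2}}{1-e^{-2\epsilon_1^2}}+C\Big),\qquad m_k=\frac{\log T+\log F}{\mathcal K_k-\epsilon}.\tag{3}$$
Theorem 1 gives the same coefficient of $\log T$ without independence. In the setting of (3), where $\rho=0$, it also divides the coefficient of $F$ by $K$.

The algorithm had to be changed, as the following example shows.

**Drought example.** Take $K=2$, $B_1=B_2=1$ and $0<\Delta\le1/4$. Each season is independently dry, for all farmers, with probability $\alpha/2$. In a dry season, practices 1 and 2 give $2\Delta$ and $0$. In other seasons both give $1$. Thus $c_1=1/2+\Delta$ and $c_2=1/2$.

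**Proposition 1 (failure of BCB).** *In the drought example with $\Delta=1/8$ and $n_t=F\ge12$, there is $c>0$ such that BCB has $\mathcal R_T\ge c\,T^{1-6\log(4/\alpha)/F}$ for all large $T$.*

For $\alpha=30\%$ and $F=100$, the exponent exceeds $0.84$, even though practice 1 is at least as good as practice 2 in every season.

Both terms of Theorem 1 that are linear in $F$ are needed. If $n_1=F$ and the bounds $B_k$ are equal, any strategy gives each practice to $F/K$ farmers in the first season, on average over the labelings of the practices. The next result concerns the term in $\rho F$.

**Proposition 2 (cost of dependence).** *Let $K=2$, $B_1=B_2=1$, $0<\Delta\le1$, $0\le\rho\le\alpha^2(1-\Delta^2)/4$ and $\epsilon>0$. There are a horizon $T_0$ and two reward distributions with gap $\Delta$ with the following property. For every $F$ and every strategy, some problem with these distributions, $n_t=F$ and covariance bound $\rho$ satisfies Assumption 1 and has, for its sub-optimal practice $k$,*
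$$\mathbb E[N_k(T_0)]\ge\Big(\frac12+\frac{2\rho}{(\alpha\Delta)^2}-\epsilon\Big)F.$$

In this range, $D_k$ is therefore optimal up to a universal constant and its logarithmic factor.

### 3.2 Optimal regret under stationary dependence

An *allocation* is a vector $a\in\{1,\dots,K\}^F$, with cost $\Delta(a)=\sum_f\Delta_{a_f}$. Let $Q^a$ be the law of $(X_{f,a_f})_{f\le F}$ under $Q$, and let $\mathbf 1=(1,\dots,1)$. When practice 1 is the only optimal one, define
$$\Lambda(P)=\Big\{Q\in\mathcal M:\ Q^{\mathbf 1}=P^{\mathbf 1},\ \max_{k\ne1}\mathrm{CVaR}_\alpha(Q_k)\ge c_1\Big\},$$
$$\Gamma(P)=\inf\Big\{\sum_{a\ne\mathbf 1}\eta_a\Delta(a):\ \eta_a>0,\ \sum_{a\ne\mathbf 1}\eta_a\mathrm{KL}(P^a,Q^a)\ge1\ \text{ for all }Q\in\Lambda(P)\Big\}.\tag{4}$$
This is a program of the type introduced by Graves and Lai (1997). A strategy is *consistent* if $\mathcal R_T=o(T^\beta)$ for every $\beta>0$ and every law in $\mathcal M$.

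**Theorem 2 (exact leading constant).** *Under Assumption 2, RT is consistent. For every $P\in\mathcal M$ with a unique optimal practice, every consistent strategy has $\liminf_T\mathcal R_T/\log T\ge\Gamma(P)$, and RT has $\lim_T\mathcal R_T/\log T=\Gamma(P)$.*

Let $\Gamma_0=\sum_{k\ne1}\Delta_k/\mathcal K_k$ be the leading constant of (3).

**Proposition 3 (gain from shared weather).** *One always has $\Gamma(P)\le\Gamma_0$, with equality when the farmers' rewards are independent. In the drought example with $F\ge2$,*
$$\Gamma(P)\le\frac1\alpha\qquad\text{and}\qquad\Gamma_0\ge\frac1{8\alpha\Delta}.$$

The proofs are in Supplementary Sections B and C.

## 4 Discussion

### 4.1 Benefits from accounting for seasons

**Practical perspective.** Shared weather has two opposite effects. Early on, many fields observed in one season cannot replace several seasons, which explains the term $\rho F$. Later, farmers who use the best practice act as free controls for those who test another one. This can reduce the long-term cost of exploration.

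**Theoretical perspective.** The analysis of SBCB uses only that seasonal empirical distributions are conditionally unbiased, together with a variance bound for surveys. RT follows the estimate, test and commit scheme of Lattimore and Szepesvári (2017) and Dong and Ma (2023). The latter attain the Graves–Lai constant for models with densities that satisfy regularity conditions, with a known horizon. The class $\mathcal M$ has no common dominating measure. We rely on its weak compactness instead, and we accumulate evidence across trials so that no horizon is needed.

### 4.2 Limits and possible improvements

The constant $C$ comes from a compactness argument and is not explicit. The exponent $7/8$ is not optimized. We ran no crop simulations, and our bounds do not show that SBCB outperforms BCB over twenty seasons with a few hundred farmers.

RT enumerates all allocations, so it establishes what is achievable without being a practical design. We do not claim that a single strategy satisfies both theorems. Finally, both assumptions exclude changes in the distributions $\nu_k$ over time.

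## 5 Conclusion

Independence between farmers is not needed to obtain the leading term $\Gamma_0\log T$, provided that uncertainty is measured in seasons. Dependence then costs an additive term that does not grow with the horizon. When it is stationary, it can be learned, and the optimal leading constant becomes $\Gamma(P)\le\Gamma_0$.

# Supplementary Materials

## A Algorithms

Let $(g_i)_{i\ge1}$ enumerate the monomials on $[0,1]^F$. The distance $d(\mu,\mu')=\sum_i2^{-i}|\mu(g_i)-\mu'(g_i)|$ metrizes weak convergence.

> **Trial number $j$.** Data are collected only in *full* seasons, those with $n_t=F$.
>
> 1. **Pilot.** Use each allocation $a$ in $\lceil\sqrt j\rceil$ full seasons, which gives empirical laws $\hat P^a$. Estimate $c_k$ by the CVaR of the first marginal of $\hat P^{(k,\dots,k)}$. Let $\hat k$ be a practice with the largest estimate, and let $\hat\Delta(a)$ be the estimated costs.
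> 2. **Design.** A design is a family of integers $m_a\in[\sqrt j,j^2]$. Its test uses each $a$ in $m_a$ new full seasons. The test *passes* if the new empirical laws satisfy $d(\tilde P^a,\hat P^a)<j^{-1/8}$ for all $a$. The design is *valid* if, with the pilot held fixed, the probability of passing is at most $e^{-j}/j^2$ under every $Q\in\mathcal M$ for which $\hat k$ is sub-optimal.
> 3. **Test.** If no design is valid, end the trial. Otherwise, run a valid design that minimizes $\sum_am_a\hat\Delta(a)$. If the test passes, add $j$ to the evidence $V_{\hat k}$.
>
> In seasons that are not full, all farmers receive an arbitrary practice during the pilot, and $\hat k$ during the test.

The passing probability is lower semicontinuous in the pilot laws, and so is its supremum over $Q$. Validity is therefore a measurable condition.

> **Algorithm 2: RT.** Start with $V_k=0$ for all $k$. In a season $t$ with no trial in progress and $i$ trials completed:
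>
> 1. If $\max_kV_k>\log t$, give a maximizer to all farmers.
> 2. Otherwise, if $i\le\log t$, start trial $i+1$.
> 3. Otherwise, run one season of a copy of SBCB that sees only the seasons handled by this step.

## B Theoretical Analysis

We use two standard facts. First, since $\int(v-x)^+d\mu(x)=\int_0^v\mu([0,x])\,dx$, Equation (1) gives
$$|\mathrm{CVaR}_\alpha(\mu)-\mathrm{CVaR}_\alpha(\mu')|\le\frac1\alpha\int_0^1\big|\mu([0,x])-\mu'([0,x])\big|\,dx.\tag{5}$$
In particular, the CVaR is weakly continuous.

Second, the probability measures on a compact metric space form a weakly compact set, on which
$$\mathrm{KL}(\mu,\mu')=\sup\{\mu(\varphi):\ \varphi\text{ continuous},\ \mu'(e^\varphi)<1\}.\tag{6}$$
This follows from the Donsker–Varadhan formula (Dupuis and Ellis, 1997, Lemma 1.4.3) by adding a constant to $\varphi$. It implies that KL is lower semicontinuous.

### B.1 Two bounds on the scores

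If practice $k$ is used in fewer than $i$ seasons overall, set $G_{k,i}=\nu_k$. Whether season $t$ is the $i$-th one using $k$ is determined by $\mathcal H_{t-1}$ and $a_t$. Assumption 1 therefore gives, for bounded measurable $\varphi$,
$$\mathbb E[G_{k,i}(\varphi)\mid G_{k,1},\dots,G_{k,i-1}]=\nu_k(\varphi).\tag{7}$$
We denote the score (2) by $\theta_{k,m}$, and probability over the weights alone by $\mathbb P_w$.

**Lemma 1.** *Let $\Delta_k>0$ and $0<\kappa'<\mathcal K_k$. There are constants $c\in[0,c_1)$, $I\ge0$ and $\gamma>0$, depending only on $\kappa',\alpha,\nu_k,B_k,c_1$, and events $\Omega_m$ determined by $G_{k,1},\dots,G_{k,m}$, such that*
$$\mathbb P(\Omega_m^c)\le Ie^{-\gamma m},\qquad\text{and}\qquad\mathbb P_w(\theta_{k,m}>c)\le Ie^{-\kappa'm}\ \text{ on }\Omega_m.$$

*Proof.* The set of distributions $\mu$ on $[0,B_k]$ with $\mathrm{CVaR}_\alpha(\mu)\ge c_1$ is compact. By (6), it is covered by the open sets $\{\mu:\mu(e^\varphi)<1\}$, where $\varphi$ is continuous and $\nu_k(\varphi)>\kappa'$. Extract a finite subcover, given by $\varphi_1,\dots,\varphi_I$. On the compact complement of its union, the CVaR is at most some $c\in[0,c_1)$.

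Hence $\theta_{k,m}>c$ implies that $\sum_{i=1}^mw_iG_{k,i}(e^{\varphi_l})<1$ for some $l$. The vector $(w_1,\dots,w_m)$ has density at most $m!$. For positive numbers $e_i$, the set $\{x\ge0:\sum_ie_ix_i<1\}$ has volume $1/(m!\prod_ie_i)$. With Jensen's inequality, we obtain
$$\mathbb P_w(\theta_{k,m}>c)\le\sum_{l=1}^I\prod_{i=1}^m\frac1{G_{k,i}(e^{\varphi_l})}\le\sum_{l=1}^I\exp\Big(-\sum_{i=1}^mG_{k,i}(\varphi_l)\Big).$$
Let $\Omega_m$ be the event that $\sum_{i\le m}G_{k,i}(\varphi_l)\ge\kappa'm$ for all $l$. The bound on $\mathbb P(\Omega_m^c)$ follows from (7) and the Azuma–Hoeffding inequality. ∎

**Lemma 2.** *Let $0\le c<c_1$, $g=\alpha(c_1-c)$ and $q_m=\mathbb P_w(\theta_{1,m}>c)$. Then*
$$\mathbb E[1/q_m-1]\le e\,(1+m/g)(m+1)\,e^{-mg^2/8}.$$

The proof compares a log-concave tail with its Chernoff bound, in the spirit of Brazitikos and Chasapis (2025). It then uses the mixture bound of Cover and Ordentlich (1996).

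*Proof.* Let $v\in[c_1,B_1]$ attain (1) for $\nu_1$. Put $b=1/(\alpha(v-c))\in[1,1/g]$ and $\ell(x)=b(v-x)^+-1$. Then
$$-1\le\ell\le b,\qquad\ell(B_1)=-1,\qquad\nu_1(\ell)=-bg.$$
By (1), $\mu(\ell)<0$ implies $\mathrm{CVaR}_\alpha(\mu)>c$.

Write $z_i=G_{1,i}(\ell)$, and represent the weights as normalized independent standard exponential variables $E_0,\dots,E_m$. With $S=\sum_{i=1}^mz_iE_i-E_0$, we have $q_m\ge p:=\mathbb P_w(S<0)$.

*Lower bounding $p$.* Fix the $z_i$. The distribution function of $S$ is
$$H(x)=\mathbb E_w\min\big\{1,e^{x-\sum_iz_iE_i}\big\}.$$
It is positive and continuous, $H(x)e^{-x}$ is nonincreasing, and $p=H(0)\ge(1+b)^{-m}\ge e^{-m/g}$. It is also log-concave, because $S$ is a linear function of a vector with a log-concave density (Prékopa, 1973). So there is $\beta\in[0,1]$ such that $H(x)\le pe^{\beta x}$ for all $x$.

Let $W(\lambda)=\prod_i(1+\lambda z_i)$. Since $H(S)$ is uniform on $[0,1]$, for every $r\in[0,1)$,
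$$\frac1{W(r\beta)}\le\mathbb E_w\big[e^{-r\beta S}\big]\le p^r\,\mathbb E_w\big[H(S)^{-r}\big]=\frac{p^r}{1-r}.$$
Take $1-r=1/(1+\log(1/p))$, so that $p^r\le ep$. This gives $1/p\le e(1+m/g)\max_{[0,1]}W$.

Since $W(\lambda)=\prod_i\big((1-\lambda)+\lambda(1+z_i)\big)$, it is a nonnegative combination of the polynomials $\lambda^j(1-\lambda)^{m-j}$. On $[0,1]$, each of these is at most $\binom mj^{-1}$, which is $m+1$ times its integral. Thus
$$\frac1p\le e(1+m/g)(m+1)\int_0^1W(\lambda)\,d\lambda.\tag{8}$$

*Taking expectations.* Let $u=g/(4b)$, so that $1-uz_i\ge1/2$. Chernoff's bound gives $1-p\le\prod_i(1-uz_i)^{-1}$. By (7), conditionally on the earlier terms,
$$\mathbb E\frac{z_i}{1-uz_i}=\mathbb E z_i+u\,\mathbb E\frac{z_i^2}{1-uz_i}\le-bg+2ub^2=-\frac{bg}2.$$
For $\lambda\in[0,1]$, the nonnegative variable
$$\frac{1+\lambda z_i}{1-uz_i}=1+(\lambda+u)\frac{z_i}{1-uz_i}$$
therefore has conditional mean at most $1-ubg/2=1-g^2/8$. It follows that $\mathbb E[(1-p)W(\lambda)]\le e^{-mg^2/8}$. We conclude with (8) and $1/q_m-1\le(1-p)/p$. ∎

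### B.2 Proof of Theorem 1

Fix $\kappa'\in(\kappa,\mathcal K_k)$, and take $c,I,\gamma,\Omega_m$ from Lemma 1. Every survey uses every practice. With $h(m)=K^2(1+m)^4$, each sampling season thus satisfies
$$n_t\le h(M_j(t-1))\quad\text{for all practices }j.\tag{9}$$
For given $j$ and $m$, at most one season both uses $j$ and has $M_j(t-1)=m$. We use this fact repeatedly.

Write $\mathbb E[N_k(T)]\le A_1+A_2+A_3+A_4$, where the terms are the expected numbers of recommendations of $k$ made:

1. in survey seasons;
2. in sampling seasons in which $\Omega_{M_k(t-1)}$ fails;
3. in sampling seasons in which $\Omega_{M_k(t-1)}$ holds, with a score above $c$;
4. in sampling seasons, with a score at most $c$.

**Upper bounding $A_1$.** The survey seasons and the sets $\mathcal J_t$ are determined by $(n_t)$. The $i$-th survey requires $F>K^2i^4$, so there are at most $F^{1/4}$ surveys. Call a survey *large* if $n_t>\sqrt F$. The other surveys, together with step 1 of the large ones, contribute at most $F^{3/4}$.

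For a large survey $t$, the set $\mathcal J_t$ contains all earlier large surveys. It can thus be empty only for the first one, which then contributes at most $F/K$ in step 3. It remains to bound the probability that $k$ is the leader of a large survey with $|\mathcal J_t|=m\ge1$.

Each season of $\mathcal J_t$ has more than $F^{1/4}$ farmers, so it gives each practice to at least $F^{1/8}/2$ of them. Fix a practice $j$ and $x\in[0,1]$. Let $\xi_i$ be the error, at $x$, of the empirical distribution function of $j$ in the $i$-th season of $\mathcal J_t$. The $\xi_i$ are martingale differences with $|\xi_i|\le1$ and conditional variance at most
$$\sigma^2:=\rho+\tfrac12F^{-1/8}.$$
Their partial sums satisfy $\mathbb ES_i^2\le\sigma^2m$ for $i\le m$. Expanding the fourth power gives
$$\mathbb ES_i^4-\mathbb ES_{i-1}^4\le6\sigma^4m+4\sigma^2\sqrt{\sigma^2m}+\sigma^2\le8\sigma^4m+3\sigma^2.$$
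Let $U_j$ be the integral of $|S_m|/m$ over $x\in[0,1]$. By Jensen's inequality,
$$\mathbb EU_j^2\le\frac{\sigma^2}m,\qquad\mathbb EU_j^4\le\frac{8\sigma^4}{m^2}+\frac{3\sigma^2}{m^3}.$$

Put $\delta=\alpha\Delta_k/2$ and $y=\sigma^2/\delta^2$. By (5), $k$ can be the leader only if $U_1\ge\delta$ or $U_k\ge\delta$. By Markov's inequality, this has probability at most $2\psi(m)$, where
$$\psi(m)=\min\Big\{1,\ \frac ym,\ \frac{8y^2}{m^2}+\frac{3y}{\delta^2m^3}\Big\}$$
is nonincreasing. The $i$-th large survey has $m\ge i-1$, so leaders contribute at most $2F\big(\psi(1)+\sum_{m\ge1}\psi(m)\big)$. Splitting the sum at $m_1=\lceil1/\delta\rceil\le4/(\alpha\Delta_k)$ gives
$$\psi(1)+\sum_{m\ge1}\psi(m)\le y+y(1+\log m_1)+\int_0^\infty\min\Big\{1,\frac{8y^2}{x^2}\Big\}dx+\frac{3y}{2\delta^2m_1^2}.$$
The integral equals $4\sqrt2\,y$, so the right-hand side is at most $y\big(11+\log\frac1{\alpha\Delta_k}\big)$. Since $D_k\ge2$,
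$$A_1\le F^{3/4}+\frac FK+D_k\sigma^2F\le\frac FK+D_k\big(\rho F+F^{7/8}\big).$$

**Upper bounding $A_2$.** By (9) and Lemma 1,
$$A_2\le\sum_{m\ge0}h(m)\,\mathbb P(\Omega_m^c)\le I\sum_{m\ge0}h(m)e^{-\gamma m}<\infty.$$

**Upper bounding $A_3$.** Let $Z_t$ count the recommendations of this type in season $t$, and let $m=M_k(t-1)$. Given $\mathcal H_{t-1}$, the variable $Z_t$ is binomial. By (9) and Lemma 1, its mean satisfies $x_t\le Ih(m)e^{-\kappa'm}$.

Put $m_0=\lceil\log T/\kappa\rceil$ and $C_0=\sup_mIh(m)e^{-(\kappa'-\kappa)m}$. If $m\ge m_0$, then $x_t\le C_0/T$, so these seasons contribute at most $C_0$. For the other seasons, we use
$$\mathbb P(Z_t\ge1\mid\mathcal H_{t-1})\ge1-e^{-x_t}\ge\frac{x_t}{1+x_t},$$
which gives $x_t\le\big(1+Ih(m)e^{-\kappa'm}\big)\,\mathbb P(Z_t\ge1\mid\mathcal H_{t-1})$. The event $Z_t\ge1$ occurs at most once for each value of $m$. Hence
$$A_3\le\frac{\log T}\kappa+1+C_0+I\sum_{m\ge0}h(m)e^{-\kappa'm}.$$

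**Upper bounding $A_4$.** We adapt the comparison argument of Agrawal and Goyal (2013). If a farmer receives $k$ with a score at most $c$, then all of that farmer's scores are at most $c$.

Condition on $\mathcal H_{t-1}$ and let $m=M_1(t-1)$. Let $r_t$ be the probability that, for a given farmer, all practices other than 1 score at most $c$. All scores are at most $c$ with probability $(1-q_m)r_t$, while $a_{t,1}=1$ with probability at least $q_mr_t$. By (9), season $t$ contributes at most
$$h(m)\,(1/q_m-1)\,\mathbb P(a_{t,1}=1\mid\mathcal H_{t-1}).$$
Summing over seasons gives $A_4\le\sum_{m\ge0}h(m)\,\mathbb E[1/q_m-1]$, which is finite by Lemma 2.

The constants in the bounds on $A_2$, $A_3$ and $A_4$ do not depend on $T$, $F$, $(n_t)$ or the joint distribution within seasons. Adding the four bounds proves the theorem. ∎

### B.3 Proof of Theorem 2

The constant $\Gamma(P)$ is finite by Proposition 3, whose proof does not use this section.

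**Lower bound.** We use the change-of-measure argument of Graves and Lai (1997), in the form given by Garivier et al. (2019). Complete each $a_t$ to length $F$ with practice 1, and let $N^a(T)$ count the seasons with completed allocation $a$. Then $\mathcal R_T=\sum_a\Delta(a)\mathbb E_P[N^a(T)]$.

We may assume that $\liminf\mathcal R_T/\log T$ is finite. Choose a subsequence that attains it and along which $\mathbb E_P[N^a(T)]/\log T\to\eta_a$ for all $a\ne\mathbf 1$. It suffices to show that $(\eta_a+\epsilon)_a$ is feasible in (4) for every $\epsilon>0$.

Let $Q\in\Lambda(P)$, with $\mathrm{CVaR}_\alpha(Q_k)\ge c_1$ and $k\ne1$. If some $\mathrm{KL}(P^a,Q^a)$ is infinite, the constraint holds. Otherwise $\nu_k\ll Q_k$. Since $c_k<c_1$, both distributions then put mass below $c_1$.

Let $Q'$ be obtained from $Q$ by overwriting column $k$ with $B_k$, independently with probability $\gamma\in(0,1)$. Evaluating (1) at a maximizer $v\in[c_1,B_k]$ for $Q_k$ shows that $\mathrm{CVaR}_\alpha(Q'_k)>c_1$. Moreover $Q'\in\mathcal M$, $Q'^{\mathbf 1}=P^{\mathbf 1}$, and
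$$\mathrm{KL}(P^a,Q'^a)\le\mathrm{KL}(P^a,Q^a)-\log(1-\gamma).$$
By consistency, the event $\mathcal E=\{N^{\mathbf 1}(T)\ge T/2\}$ has probability $1-o(1)$ under $P$, and $o(T^{\beta-1})$ under $Q'$ for every $\beta>0$. The chain rule and data processing give
$$\sum_{a\ne\mathbf 1}\mathbb E_P[N^a(T)]\,\mathrm{KL}(P^a,Q'^a)\ge\mathbb P_P(\mathcal E)\log\frac1{\mathbb P_{Q'}(\mathcal E)}-\log2\ge(1-o(1))\log T.$$
Dividing by $\log T$, then letting $T\to\infty$ and $\gamma\to0$, proves the constraint.

**Consistency of RT.** Seasons are i.i.d., and RT chooses among its three steps without looking at the current season. We may therefore give each trial, and the copy of SBCB, its own independent sequence of seasons. The outcomes of the trials are then independent.

Let $k$ be sub-optimal, and let $V_k^\infty$ be its total evidence. By validity,
$$\mathbb E\big[e^{V_k^\infty}\big]\le\prod_{j\ge1}(1+j^{-2})<4.$$
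Step 1 recommends $k$ only when $t<e^{V_k^\infty}$, so it causes bounded regret. At most $1+\log T$ trials start by season $T$, and trial $j$ has expected length $O(j^2)$. Step 3 costs $O(\log T)$ by Theorem 1. Thus $\mathcal R_T=O(\log^3T)$ for every law in $\mathcal M$.

From now on, practice 1 is the only optimal practice under $P$.

**Accuracy of the trials.** An empirical law based on $m$ samples is at expected distance at most $1/(2\sqrt m)$ from the true law. Changing one sample changes this distance by at most $1/m$. For $m\ge\sqrt j$ and large $j$, McDiarmid's inequality shows that the distance is below $j^{-1/8}/2$, except with probability at most $\exp(-j^{1/4}/8)$.

Call the pilot *good* if $d(\hat P^a,P^a)<j^{-1/8}/2$ for all $a$. Fix $\epsilon>0$. For large $j$, a good pilot has $\hat k=1$, and its estimated costs are within a factor $1+\epsilon$ of the true costs.

**Existence of a cheap valid design.** Take a feasible point of (4) with cost at most $\Gamma(P)+\epsilon$, and multiply it by $1+\epsilon$ to obtain $(\eta_a)_{a\ne\mathbf 1}$. The set
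$$\mathcal B=\Big\{Q\in\mathcal M:\max_{k\ne1}\mathrm{CVaR}_\alpha(Q_k)\ge\mathrm{CVaR}_\alpha(Q_1)\Big\}$$
is compact. Each $Q\in\mathcal B$ either lies in $\Lambda(P)$ or has $\mathrm{KL}(P^{\mathbf 1},Q^{\mathbf 1})>0$. Introduce an additional weight $\eta_{\mathbf 1}>0$. As it grows, the open sets
$$\Big\{Q:\sum_a\eta_a\mathrm{KL}(P^a,Q^a)>1\Big\}$$
increase and cover $\mathcal B$. Fix a finite $\eta_{\mathbf 1}$ for which this set contains $\mathcal B$.

By (6), each $Q\in\mathcal B$ has a family of continuous functions $(\varphi_a)$ such that
$$Q^a(e^{\varphi_a})<1\ \text{ for all }a,\qquad\sum_a\eta_aP^a(\varphi_a)>1.$$
The first condition is open in $Q$, so finitely many families suffice for all of $\mathcal B$. For some $\gamma>0$, each of them has $\sum_a\eta_aP^a(\varphi_a)>1+2\gamma$.

Take $m_a=\lceil\eta_aj\rceil$, which is a design for large $j$. After a good pilot, passing the test forces $d(\tilde P^a,P^a)<2j^{-1/8}$ for all $a$. For large $j$, it therefore forces
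$$\sum_am_a\tilde P^a(\varphi_a)\ge(1+\gamma)j$$
for each of the finitely many families. Under any $Q\in\mathcal B$, the exponential of the left-hand side has mean at most 1 for one of these families. The test thus passes with probability at most $e^{-(1+\gamma)j}$, and the design is valid for large $j$.

**Upper bounding the cost of the trials.** For large $j$ and a good pilot, the selected test costs at most $(1+\epsilon)^3(\Gamma(P)+\epsilon)j+O(1)$. Seasons that are not full cost nothing during this test, since $\hat k=1$. The pilot costs $O(\sqrt j)$ in expectation, and tests after other pilots contribute $O(j^2e^{-j^{1/4}/8})$. As $\epsilon$ is arbitrary, the expected regret $r_j$ of trial $j$ satisfies
$$\limsup_j r_j/j\le\Gamma(P).$$

Say that trial $j$ *fails* if it does not add $j$ to $V_1$. For large $j$, this has probability at most $2K^Fe^{-j^{1/4}/8}$. Hence $\Xi=\sum_jj\,\mathbb 1\{\text{trial }j\text{ fails}\}$ has finite mean.

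Let $j_T$ be the number of trials started by season $T$. When the last one started, $V_1\le\log T$, so
$$j_T(j_T-1)/2\le\log T+\Xi.$$
In particular, $\mathbb E[j_T]=O(\sqrt{\log T})$. The event $\{j_T\ge j\}$ is independent of the seasons of trial $j$. The trials therefore cost at most
$$\sum_jr_j\,\mathbb P(j_T\ge j)\le(\Gamma(P)+\epsilon)\,\mathbb E\frac{j_T(j_T+1)}2+O(1)\le(\Gamma(P)+\epsilon)\log T+O(\sqrt{\log T}).$$

**Upper bounding the cost of step 3.** With $i$ trials completed, step 3 requires $V_1\le\log t<i$. It is thus used at most $e^i$ times, and only if at most one trial with index in $(i/2,i]$ succeeded. For large $i$, each of these trials fails with probability at most $e^{-4}$. By independence, the event has probability at most $ie^{-2i+4}$. Since $\sum_iie^{-i}<\infty$, step 3 causes bounded regret.

Together with the bound on step 1, this gives $\limsup\mathcal R_T/\log T\le\Gamma(P)$. ∎

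## C Examples and lower bounds

### C.1 Proof of Proposition 1

Let $L=\lceil\log(2FT)/(F\log(6/5))\rceil$. We use two facts: the CVaR is at most the mean, and with $n$ observations the weight on the upper bound satisfies $\mathbb P(w_0>x)=(1-x)^n$.

With probability $2^{-F}\alpha/2$, the first season is dry and all farmers receive practice 2. Until that practice is used again, its score reaches $1/4$ with probability at most $(3/4)^F\le1/(2F)$. The score of practice 1 is always at least $1/4$. So, with conditional probability at least $(\alpha/4)^L$, the next $L$ seasons are dry and all farmers receive practice 1.

Practice 1 then has $FL$ rewards equal to $1/4$. Until it is used again, its score is at most $1/4+3w_0/4$. This exceeds $3/8$ with probability at most $(5/6)^{FL}\le1/(2FT)$. With probability at least $1/2$, none of $FT$ independent such scores exceeds $3/8$.

Independently, consider the continuation in which all farmers receive practice 2 forever, starting from its $F$ zero rewards. With $z$ zeros among $n$ rewards, its score is $(1-V/\alpha)^+$, where $V\sim\mathrm{Beta}(z,n-z+1)$. This score is at most $3/8$ with probability
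$$\mathbb P(V\ge5\alpha/8)=\mathbb P\big(\mathrm{Bin}(n,5\alpha/8)\le z-1\big)<1.$$
Almost surely $z/n\to\alpha/2$, so these probabilities are summable over farmers and seasons by Hoeffding's inequality. The scores are independent given the weather. They therefore all exceed $3/8$ with some probability $p_0>0$ that does not depend on $T$.

On the intersection of these events, BCB recommends only practice 2 in seasons $L+2$ to $T$. Hence
$$\mathcal R_T\ge\frac F8(T-L-1)\cdot\frac{\alpha p_0}{2^{F+2}}\Big(\frac\alpha4\Big)^L.$$
The claim follows because $1/\log(6/5)<6$. ∎

### C.2 Proof of Proposition 2

Put $b=\sqrt{\rho+(\alpha\Delta)^2/4}\le\alpha/2$ and $\tau=\alpha\Delta/(2b)\in(0,1]$. Seasons have i.i.d. hidden types $\zeta_t\in\{-1,1\}$. Given $\zeta_t$, rewards are independent and take values in $\{0,1\}$. The probability of a zero is $\alpha/2-b\zeta_t$ for one practice and $\alpha/2+b\zeta_t$ for the other.

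Consider the two problems with $\mathbb E\zeta_t=\tau$ and $\mathbb E\zeta_t=-\tau$, which differ by an exchange of labels. In both, the CVaRs are $1/2\pm b\tau/\alpha$, so the gap is $\Delta$. The covariance is $b^2(1-\tau^2)=\rho$.

Given $\zeta_1,\dots,\zeta_m$, the recommendations of season $m+1$ have the same law in both problems. Their error probability, averaged over the two problems, is thus at least that of the likelihood ratio test based on these types. This test is the majority vote, whose error is
$$e_m=\mathbb P(S_m<0)+\tfrac12\mathbb P(S_m=0),$$
where $S_m$ is a simple random walk with drift $\tau$. For $i\ge0$, this walk visits $-i$ on average $\tau^{-1}\big(\frac{1-\tau}{1+\tau}\big)^i$ times. Therefore
$$\sum_{m\ge0}e_m=\frac1{2\tau}+\frac{1-\tau}{2\tau^2}=\frac1{2\tau^2}=\frac12+\frac{2\rho}{(\alpha\Delta)^2}.$$
In one of the two problems, $\mathbb E[N_k(T_0)]\ge F\sum_{m<T_0}e_m$. The $e_m$ depend neither on $F$ nor on the strategy, so a large enough $T_0$ proves the claim. ∎

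### C.3 Proof of Proposition 3

**General bound.** For each $k\ne1$, put $\eta_a=1/\mathcal K_k+\epsilon$ on $a=(k,1,\dots,1)$, and put $\eta_a=\epsilon$ elsewhere. If $\mathrm{CVaR}_\alpha(Q_k)\ge c_1$, data processing gives $\mathrm{KL}(P^a,Q^a)\ge\mathcal K_k$ for $a=(k,1,\dots,1)$. So $\eta$ is feasible in (4), and letting $\epsilon\to0$ gives $\Gamma(P)\le\Gamma_0$.

**Independent farmers.** Fix $k\ne1$ and a distribution $\mu$ on $[0,B_k]$ with CVaR at least $c_1$. Let $Q$ be the product law with $\nu_k$ replaced by $\mu$. Then $Q\in\Lambda(P)$, and its constraint reads
$$\mathrm{KL}(\nu_k,\mu)\sum_a\eta_a\,\#\{f:a_f=k\}\ge1.$$
Every feasible $\eta$ thus has $\sum_a\eta_a\#\{f:a_f=k\}\ge1/\mathcal K_k$. Multiplying by $\Delta_k$ and summing gives $\Gamma(P)\ge\Gamma_0$.

**Drought example.** The distribution on $\{0,1\}$ with mass $x=\alpha(1/2-\Delta)$ at zero has CVaR $c_1$. Bounding KL by the $\chi^2$ divergence gives
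$$\mathcal K_2\le\frac{(\alpha\Delta)^2}{x(1-x)}\le8\alpha\Delta^2,$$
so $\Gamma_0\ge1/(8\alpha\Delta)$.

Now take $a=(2,1,\dots,1)$ and $Q\in\Lambda(P)$. The reward $X_{2,1}$ of the second farmer has law $\nu_1$ under both $P$ and $Q$. Let $y=Q(X_{1,2}=0\mid X_{2,1}=2\Delta)$. The same conditional probability equals 1 under $P$.

Since $Q_2(\{0\})\ge\alpha y/2$, Equation (1) gives $1/2+\Delta\le\mathrm{CVaR}_\alpha(Q_2)\le1-y/2$. Thus $y\le1-2\Delta$. By data processing and the chain rule,
$$\mathrm{KL}(P^a,Q^a)\ge\frac\alpha2\log\frac1y\ge\alpha\Delta.$$
Taking $\eta_a=1/(\alpha\Delta)$ and letting the other weights tend to zero gives $\Gamma(P)\le1/\alpha$. ∎
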